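# A SHORT PROOF OF THE ROBUST MATCHING THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hassin and Rubinstein proved that in a complete graph with nonnegative edge weights, a perfect matching that maximizes the sum of the squared weights is $\frac{1}{\sqrt2}$-robust: for every $p$, its $p$ heaviest edges weigh at least $\frac{1}{\sqrt2}$ times as much as any $p$ disjoint edges. We derive this theorem from one exchange argument and the Cauchy–Schwarz inequality, without alternating paths or linear programming duality. The argument extends to any exponent $b\ge1$ and to $\mu$-extendible independence systems.

**Key words.** robust matching, squared weights, extendible system

**AMS subject classifications.** 05C70, 90C27

## 1. Introduction.

Consider a complete graph $G=(V,E)$ on $n$ vertices in which each edge $e$ has a weight $w(e)\ge0$. A matching with $p$ edges is called a *$p$-matching*, and it is *perfect* when $p=\lfloor n/2\rfloor$. A perfect matching is *$\alpha$-robust* if, for $p=1,\ldots,\lfloor n/2\rfloor$, its $p$ heaviest edges weigh at least $\alpha$ times as much as any $p$-matching. Hassin and Rubinstein [3] showed that maximizing the sum of the squared weights yields a $\frac1{\sqrt2}$-robust matching, and that no larger constant can be guaranteed. We give a short proof of their theorem.

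The proof in [3] splits the union of two matchings into alternating paths and cycles, and determines the worst weights on a path by induction. Fujita, Kobayashi, and Makino [2] extended the theorem to matroid intersection, again by optimizing over the weights, and Kakimura and Makino [4] extended it to $\mu$-extendible systems. The simplest earlier proof that we know is due to Matuschke, Skutella, and Soto [5]. They start from an optimal dual solution of the matching linear program for the squared weights, and convert it into a feasible dual solution of the $p$-matching program. Our proof needs no duality theorem or matching polytope, and it has no case analysis. It uses optimality only through at most $2p$ explicit exchanges.

Three of the devices we use come from earlier work. Assigning an edge to its heaviest neighbor in the solution, and dividing squared weights by a quantity determined by that neighbor, is an idea from Berman's analysis of local search in claw-free graphs [1]. Expressing the sum of the $p$ largest weights through a threshold is standard [7]; the threshold corresponds to the dual variable of the cardinality constraint in the approach of [5]. Summation by parts appears, for a different purpose, in [3, Theorem 2.5]. Our contribution is the choice of multipliers that makes these devices give the sharp constant for every $p$.

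The complete proof is in section 2. In section 3, which is not needed for it, we adapt the argument to other exponents and to $\mu$-extendible systems.

For a set $A$ of edges we write $W(A)=\sum_{e\in A}w(e)$ and $Q(A)=\sum_{e\in A}w(e)^2$. We write $A_p$ for the $p$ heaviest edges of $A$, with ties broken arbitrarily, and $z^+$ for $\max\{z,0\}$. Two edges *meet* if they have a common vertex; in particular, an edge meets itself.

## 2. Robust matchings.

**THEOREM 2.1** (Hassin and Rubinstein [3]). *Let $S$ be a perfect matching that maximizes $Q$. Then $W(M)\le\sqrt2\,W(S_p)$ for every $p=1,\ldots,\lfloor n/2\rfloor$ and every $p$-matching $M$.*

We prove the theorem through two lemmas. Fix $p$ and $M$. Let $e_1,\ldots,e_k$ be the edges of $S$ that meet an edge of $M$, numbered so that $w(e_1)\ge\cdots\ge w(e_k)$. Each edge of $M$ meets at least one of them, since $S$ misses at most one vertex. Let $B_i$ consist of the edges of $M$ that meet $e_i$ and none of $e_1,\ldots,e_{i-1}$. The sets $B_i$, some of which may be empty, partition $M$. Since every edge has two ends,

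$$k\le 2p\qquad\text{and}\qquad |B_i|\le2 .$$

**LEMMA 2.2.** *$\displaystyle\sum_{i=j}^kQ(B_i)\le\sum_{i=j}^kw(e_i)^2$ for $j=1,\ldots,k$.*

*Proof.* Replacing $e_j,\ldots,e_k$ in $S$ by $B_j\cup\cdots\cup B_k$ gives a matching. It extends to a perfect matching, so its $Q$-value is at most $Q(S)$. □

**LEMMA 2.3.** *Let $t>0$ and $X=\sum_{e\in S}(w(e)-t)^+$. Then $W(M)\le\sqrt2\,(pt+X)$.*

*Proof.* Put $x_i=(w(e_i)-t)^+$ and $\lambda_i=2t+x_i$. Since $\sum_i|B_i|=p$ and $|B_i|\le2$,

$$\sum_{i=1}^k|B_i|\,\lambda_i\le 2(pt+X). \tag{2.1}$$

Multiply the $j$th inequality of Lemma 2.2 by $\frac1{\lambda_j}-\frac1{\lambda_{j-1}}\ge0$, reading $\frac1{\lambda_0}$ as $0$, and sum over $j$. Using $w(e_i)^2\le(t+x_i)^2\le(2t+x_i)(\frac t2+x_i)$ and $k\le2p$, we get

$$\sum_{i=1}^k\frac{Q(B_i)}{\lambda_i}\le\sum_{i=1}^k\frac{w(e_i)^2}{\lambda_i}\le\sum_{i=1}^k\Big(\frac t2+x_i\Big)\le pt+X. \tag{2.2}$$

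By the Cauchy–Schwarz inequality, (2.1), and (2.2),

$$W(M)^2\le\Big(\sum_{i=1}^k\sum_{f\in B_i}\lambda_i\Big)\Big(\sum_{i=1}^k\sum_{f\in B_i}\frac{w(f)^2}{\lambda_i}\Big)\le2(pt+X)^2.\qquad\square$$

Now let $t$ decrease to the $p$th largest weight in $S$. Then $pt+X$ tends to $W(S_p)$, and Theorem 2.1 follows. (The limit is taken only because this weight may be zero.) □

The multipliers $\lambda_i$ can be read off from the tight example in [3]. It has four vertices and a path with weights $1,\sqrt2,1$, and its other edges have weight zero. Two perfect matchings maximize $Q$. The one with weights $1,1$ attains the bound at $p=1$, where $t=1$. The one with weights $\sqrt2,0$ attains it at $p=2$, where $t\to0$. In both cases our choice gives $\lambda_i=\sqrt2\,w(f)$ for $f\in B_i$, so the Cauchy–Schwarz step loses nothing.

## 3. Robust independent sets.

Let $E$ now be any finite set with nonnegative weights, and let $\mathcal F$ be a nonempty family of subsets of $E$, called *independent*, that is closed under taking subsets. We keep the notation $W(A)$ and $A_p$, with $A_0=\emptyset$ and $A_p=A$ for $p>|A|$.

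Let $\mu$ be a positive integer. The system is *$\mu$-extendible* [6, 4] if for all $I,J\in\mathcal F$ and $y\in J\setminus I$ there is a set $Z\subseteq I\setminus J$ with $|Z|\le\mu$ and $(I\cup\{y\})\setminus Z\in\mathcal F$. For example, the matchings of a graph form a 2-extendible system. Inserting the elements of $J\setminus I$ one at a time shows that for all $I,J\in\mathcal F$,

$$(I\cup J)\setminus Z\in\mathcal F\quad\text{for some } Z\subseteq I\setminus J\text{ with }|Z|\le\mu\,|J\setminus I|. \tag{3.1}$$

Fix $b\ge1$, and write $\beta=1/b$ and $Q_b(A)=\sum_{e\in A}w(e)^b$. For matchings, the next theorem is [3, Theorem 3.8]. For $b=2$, it is the $\frac1{\sqrt\mu}$-robustness theorem of Kakimura and Makino [4]. We include it for its proof and claim no novelty for the statement.

**THEOREM 3.1.** *Let $\mathcal F$ be $\mu$-extendible, and let $S\in\mathcal F$ maximize $Q_b$. Then for every $p\ge1$ and every $M\in\mathcal F$ with $|M|\le p$,*

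$$W(M)\le\max\{\mu^{\beta},\mu^{1-\beta}\}\,W(S_p).$$

Let $k=\mu p$, and let $a_1\ge a_2\ge\cdots$ be the weights in $S$, followed by zeros. List $M$ in nonincreasing order of weight, and cut the list into consecutive blocks $B_1,\ldots,B_k$ of $\mu$ elements each. The last nonempty block may be shorter, and the blocks after it are empty. The following lemma takes the place of Lemma 2.2.

**LEMMA 3.2.** *$\displaystyle\sum_{i=j+1}^kQ_b(B_i)\le\sum_{i=j+1}^ka_i^b$ for $j=0,\ldots,k-1$.*

*Proof.* Let $r=|M|-\mu j$. If $r\le0$, the left-hand side is zero. Otherwise it is the $Q_b$-value of the $r$ lightest elements of $M$.

Apply (3.1) with $I=M$ and $J=S_j$ to obtain a set $Z$. Since $|Z|+|M\cap S_j|\le\mu j$, we can choose $r$ elements of $M\setminus(Z\cup S_j)$. They form a set $A$ with $A\cup S_j\in\mathcal F$.

Next apply (3.1) with $I=S$ and $J=A\cup S_j$ to obtain a set $Z'$, and let $D=Z'\cup(A\cap S)$. Then $D\subseteq S\setminus S_j$ and $|D|\le\mu r\le k-j$. The independent set $(S\cup A)\setminus Z'$ is the disjoint union of $S\setminus D$ and $A$, so $Q_b(A)\le Q_b(D)$ by the optimality of $S$. Therefore

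$$\sum_{i=j+1}^kQ_b(B_i)\le Q_b(A)\le Q_b(D)\le\sum_{i=j+1}^ka_i^b.\qquad\square$$

*Proof of Theorem 3.1.* For $t>0$ put

$$x_i=(a_i-t)^+,\qquad X=\sum_{i\ge1}x_i,\qquad \lambda_i=\mu^{\beta}t+\mu^{-\beta}x_i,\qquad T=\mu^{\beta}pt+\mu^{1-\beta}X.$$

Since $|M|\le p$ and $|B_i|\le\mu$, we have $\sum_i|B_i|\lambda_i\le T$.

The number $(t+x_i)/\lambda_i$ is the convex combination of $\mu^{-\beta}$ and $\mu^{\beta}$ with coefficients $\mu^\beta t/\lambda_i$ and $\mu^{-\beta}x_i/\lambda_i$. Convexity of $z\mapsto z^b$ therefore gives

$$\frac{a_i^b}{\lambda_i^{b-1}}\le\lambda_i\Big(\frac{t+x_i}{\lambda_i}\Big)^b\le\mu^{\beta-1}t+\mu^{1-\beta}x_i .$$

The numbers $1/\lambda_i^{b-1}$ are positive and nondecreasing in $i$. Combining the inequalities of Lemma 3.2 as in (2.2), and using $k=\mu p$, we get

$$\sum_{i=1}^k\frac{Q_b(B_i)}{\lambda_i^{b-1}}\le\sum_{i=1}^k\frac{a_i^b}{\lambda_i^{b-1}}\le T.$$

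For $f\in B_i$, the weighted arithmetic–geometric mean inequality gives $w(f)\le\beta\,w(f)^b/\lambda_i^{b-1}+(1-\beta)\lambda_i$. Summing over $f\in M$, we obtain

$$W(M)\le\beta T+(1-\beta)T\le\max\{\mu^\beta,\mu^{1-\beta}\}\,(pt+X).$$

As $t$ decreases to $a_p$, the last factor tends to $W(S_p)$. □
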